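# Edges From Nodes: Degree Three Is Necessary and Sufficient for Learning Graphs From Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantities attached to pairs or tuples in a point cloud, such as Hamiltonian blocks, Hessians and attention scores, are often predicted by decoding rotation-equivariant embeddings of the individual points. We determine the degree these embeddings need for the model to be universal.

In three dimensions, scalar outputs need degree exactly one for at most 9 points, two for 10 to 19 points, and three for 20 points or more. Outputs of degree $\ell$ on large clouds need degree exactly $\max(3,\ell)$, and message passing of that degree attains the bound. A pair decoder of polynomial degree $q$ on embeddings of degree $L$ is universal exactly when, in addition, $qL\ge\lfloor n/2\rfloor$. Crystals need degree six. From dimension four on, the optimal degree is $\Theta(\sqrt n)$, and it is $\sqrt{n/2}+O(1)$ in dimensions four and five.

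## 1 Introduction

We study functions that take a cloud of $n$ points in $\mathbb R^d$ and attach an output to every $k$-tuple of its points, equivariantly to rotations and permutations. A common model computes one embedding per point and applies a shared decoder to each tuple of embeddings. The decoder runs up to $n^k$ times, and its cost depends strongly on the *degree* $L$ of the rotation representations it receives.

Without rotations this design is universal [14]. On general graphs it is not, because node representations do not determine link representations [16, 19]. Point clouds lie between these cases. This raises our question: *which degree makes node embeddings sufficient for edge prediction, and must it grow with $n$?* To our knowledge this was open even for scalar outputs on pairs in $\mathbb R^3$. Results on distinguishing whole clouds do not settle it, since a model can identify a cloud and each of its points up to symmetry and still confuse two pairs.

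We (i) find the exact degree in $\mathbb R^3$ and attain it with message passing; (ii) find the exact trade-off between this degree and the nonlinearity of the decoder; and (iii) show that three is the last dimension in which a bounded degree suffices. The lower bounds hold for every encoder, whatever its depth, width or internal features.

## 2 Previous work

**Rotation-equivariant learning.** Dym and Maron [7] proved that tensor field networks of unbounded degree are universal for node-level outputs. Cen et al. [5] build complete models from steerable bases, which they guarantee on asymmetric inputs. Dym et al. [6] give a complete message-passing architecture based on equivariant vectors, and Hordan et al. [8] bound the degree of invariants that separate clouds. We show that edge prediction needs more than vectors, even with a perfect encoder.

**Symmetric inputs.** Equivariant features inherit the symmetries of the input [15]. Features of low degree therefore degenerate on polygons and polyhedra [4, 10], and our condition $L\ge\ell$ is an instance of this known effect. Describing point groups as stabilizers of tensors is classical [20]. Our contribution is to determine when degeneracy at separate nodes loses information about a tuple, and to prove that nothing else is lost.

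**Edge prediction.** We use the encoder–broadcast–decoder form of Serviansky et al. [14], who proved it universal under permutations alone. Lim et al. [12] use sign-equivariant node embeddings for link prediction. Equivariant pair features are used for Hamiltonians in [13, 18], and [21] discusses embedding degree against output degree in that setting.

## 3 Learning hypergraphs from point clouds

**Clouds and targets.** A cloud $X$ is a multiset of $n$ points in $\mathbb R^d$. Let $\Omega_k$ be the space of *marked clouds* $(X;\mathbf x)$, where $\mathbf x=(x_1,\dots,x_k)$ and each $x_a\in X$. Marks may repeat. The group $SO(d)$ acts on $\Omega_k$, and marked clouds in one orbit are *congruent*. A *target* is a continuous equivariant map $f:\Omega_k\to V$ into a representation $V$.

We repeatedly use the following *extension fact*. A continuous equivariant map on a closed invariant subset of a metrizable space extends to the whole space: apply Tietze's theorem and average over the group. In particular, we may prescribe values at finitely many non-congruent points, provided each value is fixed by the stabilizer of its point.

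Targets include all continuous equivariant functions of a cloud and $k$ distinct indices. Such a function is symmetric in the unmarked points, and these are recovered by subtracting the marks from $X$, as in [14, Lemma A1].

**Degree.** A *feature space of degree at most $L$* is an invariant subspace of a finite direct sum of spaces $(\mathbb R^d)^{\otimes l}$ with $l\le L$. For $d=3$ these are the sums of irreducible representations of degrees $0,\dots,L$. Throughout, $L\ge1$.

**The model.** We consider
$$F(X;\mathbf x)=\psi\big(\phi(X,x_1),\dots,\phi(X,x_k)\big).\tag{1}$$
The *encoder* $\phi:\Omega_1\to W$ is a continuous equivariant map into a feature space of degree at most $L$, with any number of channels. The *decoder* $\psi:W^k\to V$ is continuous and equivariant. The model is *universal* if it approximates every target uniformly on compact sets.

All our counterexamples have centroid zero, so the results also hold for translation-invariant models that center their input. We enlarge a counterexample by adding copies of the origin, and lengthen its tuple by repeating a mark.

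**Message-passing encoders.** A *network of degree $L$* starts from $h(X,x)=x$ and applies finitely many updates
$$h(X,x)\leftarrow U\Big(h(X,x),\ \sum_{y\in X}M\big(h(X,x),h(X,y)\big)\Big).\tag{2}$$
Here $M$ and $U$ are continuous equivariant maps between feature spaces of degree at most $L$. The bound applies to all stored features and all messages.

## 4 Universality of cloud-to-graph models

Define
$$\lambda(n)=\begin{cases}1&n\le 9,\\ 2&10\le n\le 19,\\ 3&n\ge 20.\end{cases}$$

**Theorem 1.** *Let $d=3$, $k\ge2$ and $n\ge\ell+2$. Model (1) is universal for outputs in the irreducible representation of degree $\ell$ if and only if $L\ge\max(\ell,\lambda(n))$.*

The encoder needs no higher degree in its hidden layers.

**Theorem 2.** *Let $d=3$ and $L\ge3$. Networks of degree $L$ approximate every encoder of degree at most $L$, uniformly on compact sets. Hence (1) is universal for outputs of degree $\ell$ with a network of degree $\max(3,\ell)$ as its encoder.*

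**Theorem 3.** *Let $d=3$, $k=2$ and $n\ge2$. Restrict $\psi$ to polynomials of degree at most $q$ in each of its two arguments. The model is universal for scalar outputs if and only if $L\ge\lambda(n)$ and $qL\ge\lfloor n/2\rfloor$.*

**Theorem 4.** *Let $d\ge4$ and $k\ge2$, and let $L^*$ be the least degree at which (1) is universal for scalar outputs. There is a constant $c_d$, depending only on $d$, such that*
$$\sqrt{n/2}-2\ \le\ L^*\ \le\ \tfrac d2\sqrt n+c_d.$$
*For $d\in\{4,5\}$, moreover, $L^*\le\sqrt{n/2}+c_d$.*

We prove Theorem 1 in three steps. We describe what node embeddings determine, reduce the question to a geometric property of pairs, and check that property for the finite rotation groups. The other theorems are proved in the supplementary material.

### 4.1 What node embeddings determine

Let $G$ be the group of rotations preserving $X$, and $G_x$ the stabilizer of $x$ in $G$. Let $\overline G_x$ be the group of rotations that fix every $G_x$-fixed feature of degree at most $L$. It contains $G_x$ and fixes $x$.

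Call $(X;\mathbf x)$ and $(Y;\mathbf y)$ *indistinguishable* if $\phi(X,x_a)=\phi(Y,y_a)$ for all encoders $\phi$ and all $a$.

**Lemma 1.**

*(a) Two marked clouds are indistinguishable if and only if $\mathbf x=\mathbf y$ and, for each $a$, some $g_a\in\overline G_{x_a}$ satisfies $g_aX=Y$.*

*(b) The model is universal if and only if every target agrees on indistinguishable marked clouds. For scalar outputs, this says that indistinguishable marked clouds are congruent.*

*Proof.* (a) The position is an encoder, so $\mathbf x=\mathbf y$. Scalar encoders separate the orbits of $\Omega_1$, so $(Y,x_a)=g_a(X,x_a)$ for some rotation $g_a$. By the extension fact, $\phi(X,x_a)$ can be any $G_{x_a}$-fixed feature. Hence $g_a\in\overline G_{x_a}$. The converse follows from equivariance.

(b) Necessity is clear. For sufficiency we use a standard averaging argument [17]. Enlarge the compact set to be invariant. The coordinates of all $\phi(X,x_a)$ generate a unital algebra. By Stone–Weierstrass, its closure contains every continuous function that agrees on indistinguishable marked clouds. Concatenating finitely many encoders, we approximate $f$ by a polynomial $P$ in the $k$ embeddings. The equivariant decoder $\psi(h)=\int g^{-1}P(gh)\,dg$ has no larger error. The scalar statement follows from the extension fact. ∎

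### 4.2 Split pairs

Let $d=3$ and suppose $X$ spans at least a plane, so that $G$ is finite. For $x\ne0$, the group $G_x$ is cyclic. We call its size $p$ the *order* of $x$.

Rotation by $\theta$ about $x$ acts on features with eigenvalues $e^{ij\theta}$, $|j|\le L$. If $w$ is a complex coordinate on $x^\perp$, the pair $(x,\operatorname{Re}w^p)$ has stabilizer exactly $G_x$. Therefore
$$\overline G_x=\begin{cases}G_x&\text{if }p\le L,\\ \text{all rotations about }x&\text{if }p>L.\end{cases}\tag{3}$$

The level sets of $\langle x,\cdot\rangle$ divide an orbit $Gy$ into *shells*. A linearly independent pair $(x,y)$ is *split* if the shell of $y$ contains more than one $G_x$-orbit. The number of these orbits equals the number of $G$-orbits of pairs in $Gx\times Gy$ with inner product $\langle x,y\rangle$. It is therefore symmetric in $x$ and $y$.

**Lemma 2.** *Let $x,y\in X$ be linearly independent. There is a cloud $Y\neq X$ with $(Y;x,y)$ indistinguishable from $(X;x,y)$ if and only if $(x,y)$ is split and both orders exceed $L$.*

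*Proof.* Suppose $Y=gX=g'X\ne X$ with $g\in\overline G_x$ and $g'\in\overline G_y$. By (3), both orders exceed $L$. Since $g^{-1}g'\in G$, the point $g^{-1}y=g^{-1}g'y$ lies in the shell of $y$. If it equaled $\gamma y$ for some $\gamma\in G_x$, the rotation $g\gamma$ would fix $x$ and $y$. It would then be the identity, giving $Y=X$. So the pair is split.

Conversely, let $\gamma y$, with $\gamma\in G$, lie in the shell of $y$ but outside $G_xy$. Let $g$ be the rotation about $x$ with $g\gamma y=y$. Then $g\notin G$, so $Y=gX\ne X$. By (3), $g\in\overline G_x$ and $g\gamma\in\overline G_y$. Both map $X$ to $Y$. ∎

**Lemma 3.** *If $X$ has a split pair with both orders at least $2$, then $n\ge10$. If both orders are at least $3$, then both equal $3$ and $n\ge20$. Both bounds are attained.*

*Proof.* A finite rotation group is cyclic, dihedral, tetrahedral, octahedral or icosahedral. A cyclic group has only one axis, so it has no such pair.

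For a dihedral group, the orbit of a point on a side axis is a polygon, on which the rotations about the main axis act transitively. Seen from a side axis, a shell of this polygon has at most two points, and the half-turn exchanges them. So no such pair is split.

For the remaining groups, the orbits on rotation axes are the vertices, face centers and edge midpoints of a Platonic solid. Table 1 lists their shells. A shell off the axis of $x$ is split exactly when its size exceeds the order of $x$.

| Group | Orders of $x,y$ | Orbit $Gy$ | Shell sizes around $x$ |
|---|---|---|---|
| tetrahedral | 3, 3 | tetrahedron | 1, 3 |
| | 3, 2 | octahedron | 3, 3 |
| | 2, 2 | octahedron | 1, **4**, 1 |
| octahedral | 4, 4 | octahedron | 1, 4, 1 |
| | 4, 3 | cube | 4, 4 |
| | 3, 3 | cube | 1, 3, 3, 1 |
| | 4, 2 | cuboctahedron | 4, 4, 4 |
| | 3, 2 | cuboctahedron | 3, **6**, 3 |
| | 2, 2 | cuboctahedron | 1, **4**, 2, **4**, 1 |
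| icosahedral | 5, 5 | icosahedron | 1, 5, 5, 1 |
| | 5, 3 | dodecahedron | 5, 5, 5, 5 |
| | 3, 3 | dodecahedron | 1, 3, **6**, **6**, 3, 1 |
| | 5, 2 | icosidodecahedron | 5, 5, **10**, 5, 5 |
| | 3, 2 | icosidodecahedron | 3, **6**, 3, **6**, 3, **6**, 3 |
| | 2, 2 | icosidodecahedron | 1, **4**, **4**, **4**, **4**, **4**, **4**, **4**, 1 |

*Table 1: Shells of the orbits on rotation axes. Split shells are in bold.*

With both orders at least $3$, only the dodecahedron has a split shell, and it has 20 points. Every other split case involves an orbit of at least 12 points, except the octahedron under the tetrahedral group.

Tetrahedral orbits have sizes $1$, $4$, $6$ or $12$, and those of sizes $1$ and $6$ have octahedral symmetry. So in this last case $X$ has at least four further points. An octahedron together with an aligned tetrahedron attains $n=10$. ∎

### 4.3 Proof of Theorem 1

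**Sufficiency.** Let $L\ge\max(\ell,\lambda(n))$, and let $(X;\mathbf x)$ and $(Y;\mathbf x)$ be indistinguishable. If two marks are linearly independent, Lemmas 2 and 3 give $Y=X$.

Otherwise all marks are multiples of one mark $x_a$. Then $f(X;\mathbf x)$ is a $G_{x_a}$-fixed feature of degree $\ell\le L$, so $g_a$ fixes it. Since $g_a$ also fixes every mark,
$$f(Y;\mathbf x)=g_af(X;\mathbf x)=f(X;\mathbf x).$$
Lemma 1(b) gives universality. This direction holds for every $n$.

**Necessity.** If $L<\lambda(n)$, Lemmas 2 and 3 give indistinguishable $(X;x,y)$ and $(Y;x,y)$ with $Y\ne X$. Only the identity fixes both $x$ and $y$, so these marked clouds are non-congruent and have trivial stabilizers. Some target vanishes on one and not on the other.

If $L<\ell$, take a regular $\ell$-gon with two marked points $\pm x$ on its axis. By (3), both embeddings are fixed by all rotations about $x$, and hence so is the output. A target can take the value $\operatorname{Re}w^\ell$, which is not fixed by all these rotations. ∎

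## 5 Applications

### 5.1 Attention scores and molecules

Dot-product scores between equivariant node features, as in [2], are the case $q=1$ of Theorem 3. They are universal exactly from degree $\lfloor n/2\rfloor$ on, whereas a general decoder needs at most degree three.

The clouds attaining Lemma 3 are the carbon skeletons of adamantane and dodecahedrane. Let $x,y$ be second neighbors on the dodecahedron, and consider an $O(3)$-equivariant model with $L\le2$. Let $\sigma$ be a mirror symmetry through $x$, and $R$ the rotation about $x$ with $Ry=\sigma y$. By (3), both maps carry the embeddings at $(x,y)$ to those at $(x,\sigma y)$.

The output is therefore fixed by $R^{-1}\sigma$, the reflection in the plane of $x$ and $y$. So any predicted vector, such as an $s$–$p$ Hamiltonian block, is forced into that plane. The plane is not a mirror of the molecule.

### 5.2 Reflections

For $O(3)$, each degree comes in two parities. Some models keep only the *natural* parity, that of the spherical harmonics.

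**Proposition 1.** *Consider $O(3)$-invariant scalar targets, with $n\ge80$ and $k\ge2$. With both parities, the least universal degree is $3$. With natural parity only, it is $3$ for $k=2$ and $5$ for $k\ge3$.*

### 5.3 Crystals

A *crystal* is a finite union of translates of a full-rank lattice in $\mathbb R^3$. We give crystals the vague topology of their counting measures, and take targets to be translation invariant. The encoder is now a continuous $SO(3)$-equivariant function of $X-x$. The decoder also receives the displacements $x_a-x_1$.

**Proposition 2.** *On crystals, degree $6$ is universal for every $k$ and for outputs of every degree. Degree $5$ is not universal, even for scalar outputs on pairs.*

## 6 Conclusion

Node embeddings of degree three suffice for all scalar edge and hyperedge functions of three-dimensional clouds, and the dodecahedron shows that degree two does not. The required degree becomes linear in $n$ for bilinear decoders, and of order $\sqrt n$ in higher dimensions. We have not bounded widths or approximation rates. The leading constant in Theorem 4 remains open for $d\ge6$.

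## Broader impact

This work is theoretical. It may help in choosing feature degrees for molecular and materials models, and it identifies structures on which a lower degree causes systematic errors.

# Supplementary material: Proofs

## A1 Proof of Theorem 2

The *type* $t(X,x)$ is the class of all elements of $\Omega_1$ that agree with $(X,x)$ under every network of degree $L$. Rotations act on types, and a type determines the position $x$.

We show that every equivariant function $f$ on $\Omega_1$ of degree at most $L$, continuous or not, is constant on types. The argument of Lemma 1(b) then approximates any encoder by a network followed by one node-wise update.

**Claim.** *Let $M$ be any equivariant map from pairs of types to a feature space of degree at most $L$. Then $\sum_{y\in X}M(t(X,x),t(X,y))$ depends only on $t(X,x)$.*

Let $(X,x)$ and $(Y,x)$ have the same type. Let $\alpha,\beta$ range over the finitely many ways of marking one point of $X$ or $Y$. The condition $t(\alpha)=g\,t(\beta)$ says that $h(\alpha)=g\,h(\beta)$ for all networks $h$. These are polynomial equations of degree at most $L$ in $g$, so finitely many imply the rest. Running the corresponding networks in parallel gives a single $h$ that suffices for all $\alpha,\beta$.

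On the orbits of the pairs in question, $M$ therefore factors equivariantly through $(h,h)$. The extension fact makes it a continuous message function, and one update (2) computes the sum. This proves the claim.

Let $H$ be the stabilizer of $t(X,x)$. Every $H$-equivariant function of the second type extends to such an $M$. Every sum in the claim is fixed by $H$.

**Case 1: the type of some point determines the cloud.** Put $M(t,t')=(1,f(Z,z))$ if $t'$ determines a cloud $Z$ that contains the position $z$ of $t$. Put $M=0$ otherwise. The sum at $(X,x)$ is $(c,\,cf(X,x))$ with $c>0$. So the type of each $x\in X$ determines $f(X,x)$.

This case covers clouds contained in a line through the origin, since scalar messages count the points $y$ with given $\|y\|$ and $\langle x,y\rangle$.

It also applies if, for some $x\ne0$, the group $H$ is not the full group of rotations about $x$. Then $H$ is cyclic of order at most $L$, because it is a stabilizer of features of degree at most $L$. For each $H$-orbit in $\mathbb R^3$, the claim gives the moments up to degree $L$ of the part of $X$ in that orbit. The orbit has at most $L$ points, so interpolation recovers their multiplicities.

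**Case 2: no type of a point of $X$ determines the cloud.** Now $X$ spans at least a plane, and $H$ is the full group of rotations about $x$ for every nonzero $x\in X$. We use a nearest-neighbor argument in the manner of Leech [11].

Let $D$ be the set of directions of the nonzero points, and $\theta<\pi$ the least angle between two of them. Call directions at angle $\theta$ *neighbors*. Two neighbors of $u$ subtend more than $60^\circ$ at $u$, so $u$ has $r\le5$ neighbors. Describe their positions around $u$ by unit complex numbers $w_1,\dots,w_r$.

By the claim, a type determines the multiset of radii on its ray, so messages can be weighted to count each ray once. The moments of the neighbors up to degree $L$ are thus fixed by $H$. This means
$$\sum_j w_j^l=0\qquad(1\le l\le L).\tag{A1}$$
The same holds if we sum only over neighbors whose rays carry a given multiset of radii.

Suppose $r\ge1$, and let $e_l$ be the elementary symmetric functions of the $w_j$. Newton's identities give $e_1=e_2=e_3=0$. Since $|e_r|=1$, we get $r\in\{4,5\}$. Also $e_{r-1}=e_r\bar e_1=0$. So the neighbors form a regular $r$-gon, and (A1) forces $r>L$.

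The neighbor graph is a minimum-distance graph on the sphere, so it is planar. Its non-isolated vertices have degree at least four, so it contains a triangle. At a vertex of this triangle, the other two vertices must be consecutive in the $r$-gon, since otherwise consecutive ones would be closer than $\theta$. The triangle is therefore equilateral with angle $2\pi/r$, and every neighbor of that vertex lies in such a triangle too.

Repeating this argument shows that $D$ contains a regular octahedron ($r=4$) or icosahedron ($r=5$) with edge angle $\theta$. Every point of the sphere is closer than $\theta$ to one of its vertices, so $D$ contains nothing else.

A subset of a square or regular pentagon that satisfies (A1) is empty or full, because all nonconstant Fourier coefficients of its indicator vanish. Hence all neighbors of a vertex carry the same radii. Since adjacent vertices have a common neighbor, all rays carry the same radii.

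Now let $(Y,x)$ have the same type as $(X,x)$. By the claim, the two clouds have equally many points in each rotation orbit of types. So $Y$ has the same form, with the same polyhedron and radii. If $x\neq0$, then $Y=gX$ for a rotation $g$ about $x$. The order of $x$ is $r>L$, so (3) gives $f(Y,x)=f(X,x)$.

For $x=0$, apply this conclusion to $f'(Z,z)=f(Z,0)$, taken to be zero if $0\notin Z$. The types of the nonzero points determine $f(X,0)$, and these points send it to the origin as a message. ∎

## A2 Proof of Theorem 3

**Necessity.** Theorem 1 gives $L\ge\lambda(n)$. Let $X$ be a regular $n$-gon, and let $y_j$ be the vertex at angle $\theta_j=2\pi j/n$ from a fixed vertex $x$, for $0\le j<n$.

By equivariance, $\phi(X,y_j)$ is a trigonometric polynomial in $\theta_j$ of degree at most $L$. So $F(X;x,y_j)$ has degree at most $qL$. If $qL<\lfloor n/2\rfloor$, it is orthogonal on $\mathbb Z_n$ to the target $\cos(\lfloor n/2\rfloor\theta_j)$, which is a polynomial in $\langle x,y_j\rangle$. The uniform error is then at least $1/\sqrt2$.

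**Isolating one orbit of pairs.** Assume both conditions, and fix $x,y\in X$. After possibly exchanging $x$ and $y$, we construct $G_x$-invariant polynomials $P_1,\dots,P_q$ of degree at most $L$ whose product is nonzero at $y$ and vanishes on $Gy\setminus G_xy$.

If $x$ or $y$ is zero, constants suffice. If $X$ spans a line, the single factor $\langle x,\cdot\rangle+\langle x,y\rangle$ suffices. Otherwise arrange that the order $p$ of $x$ is at most the order of $y$.

Suppose $p=1$. The orbit $Gy$ lies on a sphere, so no three of its points are collinear. Cover $Gy\setminus\{y\}$, two points at a time, by at most $\lfloor n/2\rfloor$ planes that avoid $y$. Their equations are the required factors.

Suppose $p\ge2$, and let $Gy$ have $a+1$ shells. Remove the $a$ shells not containing $y$ with factors $\langle x,\cdot\rangle-c$. At most two shells are single points, so $2a\le n$. If the shell of $y$ is one $G_x$-orbit, these factors suffice.

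Otherwise the pair is split, and $p\le\lambda(n)\le L$ by Lemma 3. By Table 1, the shell consists of exactly two $G_x$-orbits. They have different values of $w^p$, so one more factor of degree $p$ separates them. The number of shells is symmetric in $x$ and $y$. Table 1 and the proof of Lemma 3 therefore give:

| Group and $p$ | Upper bound on $a+p$ | Lower bound on $n$ |
|---|---|---|
| tetrahedral, $p=2$ | 4 | 10 |
| octahedral, $p=2$ | 6 | 12 |
| icosahedral, $p=3$ | 8 | 20 |
| icosahedral, $p=2$ | 10 | 30 |

In every case the total degree is at most $\lfloor n/2\rfloor\le qL$. At most one factor is nonlinear, and its degree is at most $L$. So the factors can be grouped into $P_1,\dots,P_q$.

**Building the model.** By the extension fact, there are encoders $u_1,\dots,u_q$ with $u_j(X,x)=P_j$ that vanish at the points of $X$ outside $Gx$. There is also an encoder $v$ whose value at $y'\in Gy$ is evaluation at $y'$, and which vanishes at the other points of $X$. Then
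$$\prod_{j=1}^q\big\langle u_j(X,x'),v(X,y')\big\rangle$$
is a nonzero multiple of the indicator of the $G$-orbit of $(x,y)$. Linear combinations of such products, and of their transposes, reproduce any target exactly on $X$. By continuity they are within $\varepsilon$ of the target on an invariant neighborhood of $X$.

Cover the clouds in the given compact set by finitely many such neighborhoods. Take an invariant partition of unity and absorb each weight into $u_1$. The sum has error at most $\varepsilon$, and its decoder has degree at most $q$ in each argument. ∎

## A3 Proof of Theorem 4

**Lower bound.** We use a parity twist, as in [3]. Let $N\ge2$ and $\omega=e^{i\pi/N}$. In $\mathbb C^2\subseteq\mathbb R^d$, with $a,b\in\mathbb Z_{2N}$, put
$$X=\{(\omega^a,\omega^b):a+b\text{ even}\}\cup\{(2\omega^a,0)\}\cup\{(0,2\omega^b)\}.$$
Define $Y$ in the same way with $a+b$ odd. Mark $x=(2,0)$ and $y=(0,2)$.

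The rotations $g_1=\operatorname{diag}(1,\omega)$ and $g_2=\operatorname{diag}(\omega,1)$ both map $X$ to $Y$, and $g_1^2\in G_x$. If $L<N$, then $-1$ is not an eigenvalue of $g_1$ on features. So every feature fixed by $g_1^2$ is fixed by $g_1$, and $g_1\in\overline G_x$. Likewise $g_2\in\overline G_y$.

The marked clouds are therefore indistinguishable. They are not congruent, because $(x+y)/2$ lies in $X$ but not in $Y$. Hence $L^*\ge N$ whenever $2N^2+4N\le n$. Taking $N=\lfloor\sqrt{n/2+1}\rfloor-1$ proves the bound, which is trivial if this $N$ is below $2$.

**Upper bound: reduction to a torus.** Let $(X;\mathbf x)$ and $(Y;\mathbf x)$ be indistinguishable, with $g_a$ as in Lemma 1. We must find a rotation that maps $X$ to $Y$ and fixes all marks.

Each $g_a$ fixes the projection onto $E=\operatorname{span}X$, so we restrict all maps to $E$. Then $G$ becomes a finite subgroup of $O(E)$, and it contains every rotation of $E$ that preserves $X$.

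Jordan's theorem [9] states that a finite subgroup of $O(d)$ has an abelian subgroup of index at most a constant $J_d$. Take such a subgroup $A_0$ of $G$. Decompose $E$ orthogonally as $E_0\oplus E_1\oplus\dots\oplus E_s$, where $E_0$ is a sum of $A_0$-invariant lines and $A_0$ acts by rotations on each plane $E_b$, $b\ge1$. Let $T=\{(t_1,\dots,t_s):|t_b|=1\}$ rotate these planes and fix $E_0$. Put $A=G\cap T$.

Let $z$ list a basis of $E_0$ and the quarter-turns of the planes $E_b$, each extended by zero to a matrix. This is a feature of degree at most two. Its stabilizer in $O(E)$ is $T$, and its $G$-orbit has at most $m=2^dJ_d$ elements. Assume $L\ge4m$ and put $L'=L-2m$.

Fix $a$ and write $K=G_{x_a}$. The polynomial $\prod_{z'\in Kz}\|\cdot-z'\|^2$ is a $K$-fixed feature of degree at most $4m$. So $g_a$ permutes $Kz$. Multiplying $g_a$ on the right by an element of $K$, we may assume that it fixes $z$, that is, $g_a\in T$.

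Put $e(z')=(z'^{\otimes j})_{j<m}$. By interpolation, the vectors $e(z')$ for $z'\in Kz$ are linearly independent. Let $v$ be a feature of degree at most $L'$ fixed by $K_z=A_{x_a}$. Then
$$\sum_{\gamma\in K/K_z}e(\gamma z)\otimes\gamma v$$
is $K$-fixed and has degree at most $L$, so $g_a$ fixes it. Comparing coefficients of $e(z)$ gives $g_av=v$. Applying this to the real and imaginary parts of monomials in the complex coordinates and their conjugates, we obtain:

> (∗) Every relation $\prod_b t_b^{\nu_b}=1$ with $\sum_b|\nu_b|\le L'$ that holds on $A_{x_a}$ also holds for $g_a$.

The *support* of a point is the set of $b\ge1$ for which its $E_b$-component is nonzero. The torus $T$ preserves supports.

**General $d$.** Assume $L'\ge\frac d2\sqrt n$. We use a square-root threshold, as in [1]. Call $b$ *small* if $t_b$ takes at most $\sqrt n$ values on $A$, and *large* otherwise. Join two large indices if they lie in the support of a common point of $X$.

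For joined $b,b'$, the pair $(t_b,t_{b'})$ takes at most $n$ values on $A$, since orbits in $X$ have at most $n$ points. So $t_b$ takes fewer than $\sqrt n$ values on the subgroup where $t_{b'}=1$.

Let $I_a$ consist of the small indices and the connected component, if any, that meets the support of $x_a$. List it as $b_1,b_2,\dots$, starting with that support, so that every later large index is joined to an earlier one. Let $K_j$ be the subgroup of $A_{x_a}$ on which $t_{b_1}=\dots=t_{b_j}=1$. Then $m_j=[K_{j-1}:K_j]\le\sqrt n$ for every $j$.

The characters of $A_{x_a}$ that are trivial on $K_{j-1}$ are exactly the products $\prod_{i<j}t_{b_i}^{\nu_i}$ with $0\le\nu_i<m_i$. Indeed, these products are distinct, and their number is the index of $K_{j-1}$. So on $A_{x_a}$, each $t_{b_j}^{m_j}$ equals one such product.

These relations have degree at most $s\sqrt n\le L'$, so $g_a$ satisfies them by (∗). They have exactly $\prod_jm_j$ solutions in the coordinates $I_a$, which is the size of the projection of $A_{x_a}$ to these coordinates. Hence $g_a$ agrees on $I_a$ with an element of $A_{x_a}$. Dividing by that element, we may assume that $g_a$ is trivial on $I_a$.

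Define $g\in T$ to be trivial on $\bigcup_aI_a$ and equal to $g_1$ elsewhere. It fixes every mark. Divide each of $X$ and $Y$ into parts according to the component that a point's support meets, with one further part for supports containing only small indices. Each $g_a$ maps each part of $X$ onto the corresponding part of $Y$. On each part, $g$ agrees with some $g_a$. Hence $gX=Y$, and extending $g$ by the identity on $E^\perp$ gives the required rotation.

**Dimensions four and five.** Here $s\le2$. Assume only $L'\ge\sqrt{n/2}$. If the support of some mark $x_a$ contains the supports of all marks, then $g_a$ is the required rotation.

Otherwise we may assume that $x_1$ and $x_2$ have supports $\{1\}$ and $\{2\}$. Then $g_1=(1,\beta)$ and $g_2=(\alpha,1)$. We show that $Y=X$.

If no point has support $\{1,2\}$, then the points of each given support are fixed by $g_1$ or by $g_2$, so $Y=X$. If some point has this support, then $|A|\le n$, and there are two cases.

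- If $|A_{x_1}|\le L'$, then (∗) gives $\beta^{|A_{x_1}|}=1$, so $g_1\in A$. Likewise $g_2\in A$ if $|A_{x_2}|\le L'$.
- Otherwise the subgroup $A_{x_1}\times A_{x_2}$ has more than $n/2$ elements, so it equals $A$. It contains $g_2^{-1}g_1=(\alpha^{-1},\beta)$, and therefore contains $g_1$.

In both cases $Y=X$. Taking $c_d=4m+1$ completes the proof. ∎

## A4 Proof of Proposition 1

Lemma 1 holds with the same proof for $O(3)$ and either family of features. Here $G$ includes improper symmetries, and the order of a point counts only rotations.

**Upper bounds.** Given an $SO(3)$-equivariant encoder, the maps $\phi(X,x)\pm\phi(-X,-x)$ are $O(3)$-equivariant encoders of the two parities. So with both parities, Theorem 1 shows that degree $3$ suffices.

Natural-parity features include all polynomials of degree at most $L$ on $\mathbb R^3$. Marks on a line through the origin are handled as in Section 4.3, so suppose two marks $x,y$ are independent.

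If $x$ has order $p\le L$, then $G_x$ is the stabilizer of $(x,\operatorname{Re}w^p,\operatorname{Im}w^p)$ or, for a suitable coordinate $w$, of $(x,\operatorname{Re}w^p)$. Thus $\overline G_x=G_x$ and $Y=X$. The same holds for $y$. No finite rotation group has two axes of order above five, so degree $5$ suffices for every $k$.

For $k=2$ and $L=3$, the remaining case has both orders at least four. Then $Gy$ is an octahedron or an icosahedron. As in Lemma 2, $g_1^{-1}y$ lies in the shell of $y$. By Table 1 it equals $\gamma y$ for some $\gamma\in G_x$. So $g_1\gamma$ fixes both marks and maps $X$ to $Y$.

**Lower bounds.** Let $B$ be the 60-point orbit, under the icosahedral rotation group, of a point on no mirror plane. Adding $B$, on a larger sphere, to the dodecahedron or the icosahedron leaves exactly the rotations as symmetries.

With the dodecahedron, the construction in Lemma 2 gives marked clouds that are indistinguishable at degree $2$, for either parity. They are not congruent under $O(3)$, because the two pairs lie in different $G$-orbits.

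With the icosahedron, let $x$ be a vertex. A natural-parity feature of degree at most four that is fixed by $G_x$ is fixed by all rotations about $x$. It consists of polynomials in the height along $x$ and the distance from that axis. So it is also fixed by a mirror $\sigma$ of the icosahedron through $x$.

Since $\sigma X=-X$, the clouds $X$ and $-X$ are indistinguishable whenever all marks are vertices. With three independent marks they are not congruent, because $X\ne-X$. ∎

## A5 Proof of Proposition 2

Lemma 1 holds with displacements in place of positions. The group $G_x$ is now the group of rotations preserving $X-x$. It preserves a lattice, so it is tetrahedral, octahedral, or cyclic or dihedral with main order $p\in\{1,2,3,4,6\}$.

In suitable coordinates $z_1,z_2,z_3$, with $w=z_1+iz_2$, these groups are respectively the stabilizers of
$$z_1z_2z_3,\qquad z_1^4+z_2^4+z_3^4,\qquad (z_3,\operatorname{Re}w^p),\qquad (z_3^2,\operatorname{Re}w^p).$$
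So $\overline G_x=G_x$ for $L=6$. Indistinguishable marked crystals are then equal up to translation, and every target agrees on them.

For the lower bound, take $X=\mathbb Z[\zeta]\times\mathbb Z$ with $\zeta=e^{i\pi/3}$. All points have the same embedding. For $L\le5$, this embedding is fixed by every rotation about the vertical axis. The horizontal vectors $7$ and $5+3\zeta$ both have length $7$, so the model gives the same scalar output on the pairs $(0,7)$ and $(0,5+3\zeta)$. These pairs are not congruent, since the first vector is seven times a lattice vector and the second is not. ∎
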